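\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsthm,enumitem,natbib}
\usepackage[left=1.25in,right=1.25in,top=1in,bottom=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem*{thma}{Theorem (Convergence)}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}[section]

\newcommand{\Vb}{\overline{V}}
\newcommand{\Vmax}{V_{\textnormal{max}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{A Short Convergence Proof for Monotone--ADP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In many Markov decision processes, the optimal value function is monotone with respect to a partial order on the states. The approximate dynamic programming algorithm \emph{Monotone--ADP} uses this structure to spread each observation over many states, and Jiang and Powell proved that it converges almost surely. Their analysis involves nested bounding rectangles, a classification of states by how often they are projected, and random update trees. In this paper, we prove the same theorem without these devices. After a shift by the tail of a convergent martingale, the overshoot of an estimate contracts at every late visit, provided that the smaller states are already under control. An induction along the partial order and a backward induction in time then give the result. The proof covers all three forms of Bellman's equation, quotes only the $L^2$ martingale convergence theorem, and does not require the dynamic programming operator to preserve monotonicity. It also yields convergence for discounted infinite--horizon problems.
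\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
When a sequential decision problem has too many states for backward dynamic programming, one can try to learn its value function by simulation. Learning one state at a time is slow, so it pays to use whatever is known about the shape of that function. Often it is known to be monotone. This happens in equipment replacement \citep{Rust1987}, batch service \citep{Papadaki2002}, bidding with energy storage \citep{JPbid}, and the timing of medical treatment \citep{Kurt2011}.

The \emph{Monotone--ADP} algorithm of \citet{JP} is an approximate dynamic programming (ADP) method for such problems. It updates the visited state by stochastic approximation, and then overwrites every estimate that is out of order with the new value. The second step accounts for the speed of the method and also for the difficulty of analyzing it. A bad observation can be copied to many states, and so the step can move the approximation away from the optimal value function. The main theorem of \citet{JP} is that the estimates nevertheless converge almost surely.

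Our contribution is a short, self--contained proof of that theorem. It rests on one property of the overwriting step: an estimate can be raised only to the current value of a strictly smaller state. Written as an inequality that holds at every iteration, this property reduces the analysis to a scalar recursion, and it becomes unnecessary to know when or how often a state is overwritten. The same argument proves convergence of the discounted variant, which \citet{JP} describe but do not analyze.

We review earlier work in Section \ref{sec:lit}. Sections \ref{sec:model} and \ref{sec:alg} set out the model and the algorithm, and Section \ref{sec:ass} lists the hypotheses. The theorem is stated and proved in Section \ref{sec:conv}, and Section \ref{sec:concl} concludes. Appendix \ref{sec:app} contains a routine martingale estimate and the proof for the discounted case.

\section{Literature Review}
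\label{sec:lit}
The monotonicity preserving step goes back to \citet{Papadaki2002}, who use it heuristically for a scalar state. \citet{Papadaki2003} prove convergence when the step is used to estimate a fixed monotone function from independent observations. \citet{Topaloglu2003} and \citet{Nascimento2009} analyze related updates for the slopes of a concave function. For $Q$--learning with ordered states, \citet{KT2008,KT2010} establish convergence under Euclidean and max--norm projections onto a fixed set of monotone vectors. Monotone--ADP differs from these two methods in that it always keeps the new value at the visited state.

The closest work is the proof of \citet{JP}, which is the only one known to us for the theorem in this generality; the version in \citet{JPbid} is derived from it. (Numbered references to \citet{JP} follow the arXiv version.) Following \citet{Tsitsiklis1994}, that proof traps the estimates between two sequences of bounds built from the dynamic programming operator. It first treats the states that are raised only finitely often, and then reaches the others through a random tree of immediate neighbors. Altogether it uses eight lemmas, two of them by reference to other works, and inductions over time, the bounds, the iterations, and the tree.

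We keep two ideas from that proof. One is backward induction in time, which \citet{JP} take from \citet{Nascimento2009}. The other is that upper bounds pass from smaller states to larger ones, which is the purpose of their trees. Our handling of the noise is also classical. Scalar recursions that combine a maximum with a convergent noise series appear in the proof by \citet{Derman1959} of the theorem of \citet{Dvoretzky1956}, and shifting an iterate by the remaining noise is the perturbed state technique described in \citet{Kushner2003}. What we add is the reduction of Monotone--ADP to a single recursion of this kind, through inequality (\ref{eq:key}) and Lemma \ref{lem:main}.

\section{Mathematical Formulation}
\label{sec:model}
Consider a Markov decision process over periods $t=0,1,\ldots,T$, with states $S_t$, actions $a_t\in\cA$, bounded contributions $C_t(S_t,a_t)$, and terminal contribution $C_T(S_T)$. The objective is to maximize the expected sum of the contributions. As in \citet{JP}, the dynamic programming operator $H$ acts on $V=(V_0,\ldots,V_T)$ and may take any of three forms. For $t<T$, the \emph{pre--decision}, \emph{state--action}, and \emph{post--decision} forms are, respectively,
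\begin{align*}
(HV)_t(s)&=\sup_{a\in\cA}\Bigl[C_t(s,a)+\E\bigl[V_{t+1}(S_{t+1})\mid S_t=s,\,a_t=a\bigr]\Bigr],\\
(HV)_t(s,a)&=C_t(s,a)+\E\Bigl[\max_{a'\in\cA}V_{t+1}(S_{t+1},a')\Bigm| S_t=s,\,a_t=a\Bigr],\\
(HV)_t(s)&=\E\Bigl[\sup_{a\in\cA}\bigl[C_{t+1}(S_{t+1},a)+V_{t+1}(S^a_{t+1})\bigr]\Bigm| S_t^a=s\Bigr].
\end{align*}
In the third form, $S_t^a$ is the state just after the decision at time $t$, and the formula for $t=T-1$ is replaced by $\E[C_T(S_T)\mid S_{T-1}^a=s]$. The optimal value function is defined by $V_t^*=(HV^*)_t$ for $t<T$, with $V_T^*=C_T$ in the first two forms. The third form never uses $V_T$, and there we set $V_T^*=0$.

Whichever form is chosen, we write $\cS$ for the domain of $V_t$, assume that it is finite, and call its elements states. Let $\|\cdot\|$ be the maximum norm on $\mathbb R^{\cS}$. Changing a function by at most $\eta$ everywhere changes its supremum and its expectation by at most $\eta$. Hence, in all three forms,
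\begin{equation}
\bigl\|(HV)_t-V_t^*\bigr\|\le\bigl\|V_{t+1}-V_{t+1}^*\bigr\|\quad\text{for } t<T.
\label{eq:lip}
\end{equation}
This is the only property of $H$ that we use.

Let $\preceq$ be a partial order on $\cS$, and write $u\prec s$ if $u\preceq s$ and $u\ne s$. A function $g:\cS\to\mathbb R$ is \emph{monotone} if $u\preceq s$ implies $g(u)\le g(s)$. The standing hypothesis, here as in \citet{JP}, is that
\begin{equation}
V_t^*\text{ is monotone for every } t\le T.
\label{eq:mono}
\end{equation}

\section{Algorithm}
\label{sec:alg}
Let $\Vb^n$ denote the estimate of $V^*$ after $n$ iterations. In iteration $n$, for each $t<T$, the algorithm visits a state $S_t^n$ and observes the corresponding component of
\[
\hat v_t^n=h_t^n+w_t^n,\qquad\text{where } h_t^n=\bigl(H\Vb^{n-1}\bigr)_t.
\]
We call $h_t^n$ the \emph{target} and $w_t^n$ the \emph{noise}. The history $\cF^n$ is the $\sigma$--algebra generated by the visited states and the noise vectors of the first $n$ iterations. The stepsize at $s$ is
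\[
\alpha_t^n(s)=\beta_t^{n-1}(s)\,\mathbf 1_{\{s=S_t^n\}},
\]
where $\beta_t^{n-1}(s)\in[0,1]$ is $\cF^{n-1}$--measurable. Allowing $\beta_t^{n-1}$ to depend on $s$ accommodates stepsizes based on visit counts. The smoothed value at $s$ is
\begin{equation}
z_t^n(s)=\bigl(1-\alpha_t^n(s)\bigr)\,\Vb_t^{n-1}(s)+\alpha_t^n(s)\,\bigl(h_t^n(s)+w_t^n(s)\bigr).
\label{eq:z}
\end{equation}

\begin{defn}
The \emph{monotonicity projection} forms the new estimate by
\begin{equation}
\Vb_t^n(s)=
\begin{cases}
z_t^n(S_t^n)&\text{if } s=S_t^n,\\[2pt]
\max\bigl\{\Vb_t^{n-1}(s),\,z_t^n(S_t^n)\bigr\}&\text{if } S_t^n\prec s,\\[2pt]
\min\bigl\{\Vb_t^{n-1}(s),\,z_t^n(S_t^n)\bigr\}&\text{if } s\prec S_t^n,\\[2pt]
\Vb_t^{n-1}(s)&\text{otherwise.}
\end{cases}
\label{eq:proj}
\end{equation}
\end{defn}

Figure \ref{fig:alg} summarizes the method. \citet{JP} also take $\Vb_t^0$ to be monotone, which our proof does not need.

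\begin{figure}[h]
\hrule\medskip
\begin{description}[leftmargin=5em,style=nextline]
\item[Step 0.] Fix $\Vb_t^0\in[0,\Vmax]^{\cS}$ for $t<T$, and let $\Vb_T^n=V_T^*$ for all $n\ge0$. Start with $n=1$.
\item[Step 1.] For each $t=0,\ldots,T-1$ in turn:
\begin{description}[leftmargin=5em,style=nextline]
\item[Step 1a.] Select $S_t^n$ given $\cF^{n-1}$.
\item[Step 1b.] Observe $\hat v_t^n(S_t^n)$ and compute $z_t^n(S_t^n)$ from (\ref{eq:z}).
\item[Step 1c.] Compute $\Vb_t^n$ from (\ref{eq:proj}).
\end{description}
\item[Step 2.] Replace $n$ by $n+1$ and repeat Step 1.
\end{description}
\medskip\hrule
\caption{The Monotone--ADP Algorithm of \citet{JP}}
\label{fig:alg}
\end{figure}

\subsection{An Extension of Monotone--ADP}
\label{sec:ext}
The \emph{discounted variant} \citep[Section 4.1]{JP} has no time index and visits one state per iteration. Here $H:\mathbb R^{\cS}\to\mathbb R^{\cS}$ is the Bellman operator of an infinite--horizon problem with discount factor $\gamma\in[0,1)$, its fixed point $V^*$ is monotone, and (\ref{eq:lip}) is replaced by
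\begin{equation}
\|HV-V^*\|\le\gamma\,\|V-V^*\|.
\label{eq:contr}
\end{equation}

\section{Assumptions}
\label{sec:ass}
The following conditions are imposed almost surely, for all $t<T$, $s\in\cS$, and $n\ge1$.

\begin{assumption}
\label{ass:bound}
The values $V_t^*(s)$ and the observations $\hat v_t^n(s)$ lie in $[0,\Vmax]$, for a constant $\Vmax$.
\end{assumption}

\begin{assumption}
\label{ass:noise}
The noise is centered: $\E\bigl[w_t^n(s)\mid\cF^{n-1}\bigr]=0$.
\end{assumption}

\begin{assumption}
\label{ass:step}
The stepsizes satisfy $\sum_{n}\alpha_t^n(s)=\infty$ and $\sum_{n}\alpha_t^n(s)^2<\infty$.
\end{assumption}

These conditions are contained in Assumptions 5.3--5.6 of \citet{JP}, and we omit their other two assumptions. Their Assumption 5.2 ensures that each state is visited infinitely often, which Assumption \ref{ass:step} already forces. Their Assumption 5.1 says that $C_T$ is monotone and that $(HV)_t$ is monotone whenever $V_{t+1}$ is. It implies (\ref{eq:mono}), and it enters their proof through the bounding sequences. We need only (\ref{eq:mono}) itself.

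\subsection{Remarks on Simulation}
\label{sec:sim}
Selecting $S_t^n$ ``given $\cF^{n-1}$'' has its usual meaning: the selection may be randomized, but it does not see the noise that is about to be drawn. Formally, $S_t^n$ and $w_t^n$ are conditionally independent given $\cF^{n-1}$, which is automatic if $S_t^n$ is $\cF^{n-1}$--measurable. Assumption \ref{ass:noise} then gives
\begin{equation}
\E\bigl[\alpha_t^n(s)\,w_t^n(s)\mid\cF^{n-1}\bigr]=0.
\label{eq:md}
\end{equation}
We use this convention and Assumption \ref{ass:noise} only through (\ref{eq:md}). The proof therefore applies to any simulation in which $\hat v_t^n(S_t^n)$ is unbiased for its target, given the history and the visited state.

The convention is implicit in the martingale argument of \citet{JP}, and the theorem would be false if the selection could see the noise. For example, take $T=1$, two incomparable states, $V_0^*\equiv1/2$, and $\beta_0^{n-1}\equiv1/n$. Let both states have the same noise, equal to $\pm1/2$ according to independent fair coin tosses, and visit the first state exactly when the noise is negative. Assumptions \ref{ass:bound}--\ref{ass:step} hold, but the first state observes only the value $0$, so its estimate tends to $0$.

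\section{Convergence Analysis of the Monotone--ADP Algorithm}
\label{sec:conv}
The result below is the theorem of \citet{JP}, with the unneeded hypotheses removed.

\begin{thma}
Let $H$ have any of the three forms in Section \ref{sec:model}. If (\ref{eq:mono}) and Assumptions \ref{ass:bound}--\ref{ass:step} hold, then the estimates generated by the algorithm of Figure \ref{fig:alg} satisfy
\[
\lim_{n\to\infty}\Vb_t^n(s)=V_t^*(s)\quad\text{almost surely, for all } t\le T \text{ and } s\in\cS.
\]
\end{thma}

The proof starts from the following inequality, in which a maximum over the empty set is $-\infty$:
\begin{equation}
\Vb_t^n(s)\le\max\Bigl\{z_t^n(s),\ \max_{u\prec s}\Vb_t^n(u)\Bigr\}.
\label{eq:key}
\end{equation}
If $s=S_t^n$, the left side equals $z_t^n(s)$. If $s\ne S_t^n$, then $z_t^n(s)=\Vb_t^{n-1}(s)$. The projection (\ref{eq:proj}) can raise the estimate above this value only when $S_t^n\prec s$, and it then raises it to $\Vb_t^n(S_t^n)$. This proves (\ref{eq:key}).

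We need two lemmas. The first is standard and is the only probabilistic step.

\begin{lem}
\label{lem:noise}
For each $t<T$ and $s\in\cS$, the series $\sum_n\alpha_t^n(s)\,w_t^n(s)$ converges almost surely.
\end{lem}
\begin{proof}
The short martingale argument is given in Appendix \ref{sec:app}.
\end{proof}

From now on, we fix a sample path on which, for all $t<T$ and $s\in\cS$, this series converges and $\sum_n\alpha_t^n(s)=\infty$. Almost every path has these properties. The second lemma says that the estimates inherit any monotone asymptotic bound on their targets.

\begin{lem}
\label{lem:main}
Let $t<T$ and let $g:\cS\to\mathbb R$ be monotone.
\begin{enumerate}[label=(\roman*)]
\item If $\limsup_n h_t^n(s)\le g(s)$ for all $s$, then $\limsup_n\Vb_t^n(s)\le g(s)$ for all $s$.
\item If $\liminf_n h_t^n(s)\ge g(s)$ for all $s$, then $\liminf_n\Vb_t^n(s)\ge g(s)$ for all $s$.
\end{enumerate}
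\end{lem}

\begin{proof}
We prove (i) by induction along the finite partial order. Fix $s$, and suppose that the conclusion holds at every $u\prec s$; this is vacuous if $s$ is minimal. Take any $c>g(s)$, abbreviate $\alpha^n=\alpha_t^n(s)$, and define
\[
r^n=\sum_{m>n}\alpha^m\,w_t^m(s),\qquad x^n=\Vb_t^n(s)+r^n-c.
\]
We have $r^n\to0$, and $g(u)\le g(s)<c$ for each of the finitely many $u\prec s$. Hence there is an $N$ such that, for all $n>N$,
\begin{equation}
h_t^n(s)+r^{n-1}\le c\qquad\text{and}\qquad\Vb_t^n(u)+r^n\le c\quad\text{for all } u\prec s.
\label{eq:late}
\end{equation}
Let $n>N$. Substituting $\alpha^n w_t^n(s)=r^{n-1}-r^n$ into (\ref{eq:z}) and using the first part of (\ref{eq:late}), we obtain
\[
z_t^n(s)+r^n-c=(1-\alpha^n)\,x^{n-1}+\alpha^n\bigl(h_t^n(s)+r^{n-1}-c\bigr)\le(1-\alpha^n)\,x^{n-1}.
\]
Now add $r^n-c$ to both sides of (\ref{eq:key}). By the second part of (\ref{eq:late}), the result is $x^n\le\max\{(1-\alpha^n)\,x^{n-1},\,0\}$. In terms of positive parts,
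\[
[x^n]^+\le(1-\alpha^n)\,[x^{n-1}]^+,
\qquad\text{so that}\qquad
[x^n]^+\le[x^N]^+\exp\Bigl(-\sum_{m=N+1}^n\alpha^m\Bigr)\longrightarrow0.
\]
Since $r^n\to0$, this gives $\limsup_n\Vb_t^n(s)\le c$. Letting $c$ decrease to $g(s)$ proves (i).

For (ii), reverse the partial order and change the signs of $\Vb_t^n$, $z_t^n$, $h_t^n$, $w_t^n$, and $g$. Equations (\ref{eq:z}) and (\ref{eq:proj}), the monotonicity of $g$, and the two properties of the sample path are all preserved. The proof of (i) used nothing else, so it applies and gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem]
We induct backward on $t$. At $t=T$, we have $\Vb_T^n=V_T^*$ for all $n$. Let $t<T$ and suppose that $\Vb_{t+1}^n\to V_{t+1}^*$. By (\ref{eq:lip}), $h_t^n\to V_t^*$. By (\ref{eq:mono}), both parts of Lemma \ref{lem:main} apply with $g=V_t^*$, and therefore $\Vb_t^n\to V_t^*$.
\end{proof}

A different choice of $g$ handles the infinite--horizon case.

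\begin{cor}
\label{cor:disc}
For the discounted variant of Section \ref{sec:ext}, Assumptions \ref{ass:bound}--\ref{ass:step} (without the index $t$) imply that $\Vb^n\to V^*$ almost surely.
\end{cor}
\begin{proof}
This is deduced from Lemma \ref{lem:main} in Appendix \ref{sec:app}.
\end{proof}

\section{Conclusion}
\label{sec:concl}
We have given a short proof of the convergence theorem of \citet{JP} for Monotone--ADP. The projection carries overestimates only upward in the partial order and underestimates only downward. Each kind of error can therefore be removed by an induction along the order, with one scalar recursion at each state. The argument needs monotonicity of the optimal value function alone, and it applies to both finite--horizon and discounted problems. Like the original theorem, it is asymptotic, and it does not quantify the gain in speed that \citet{JP} observe in their experiments.

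\appendix
\section{Proofs}
\label{sec:app}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
The updates (\ref{eq:z}) and (\ref{eq:proj}) form only convex combinations, maxima, and minima of estimates and observations. By Assumption \ref{ass:bound}, the estimates for $t<T$ therefore stay in $[0,\Vmax]$, and $\|\Vb_t^n-V_t^*\|\le\Vmax$ for all $t\le T$. Using (\ref{eq:lip}),
\[
\|w_t^n\|\le\|\hat v_t^n-V_t^*\|+\|h_t^n-V_t^*\|\le2\Vmax.
\]
Fix $t$ and $s$, and write $\alpha^n=\alpha_t^n(s)$ and $w^n=w_t^n(s)$. For a positive integer $k$, let $I^n$ be the indicator of the event $\{\sum_{m<n}(\alpha^m)^2\le k\}$, which belongs to $\cF^{n-1}$. Since $\alpha^n\le1$, we have $\sum_n I^n(\alpha^n)^2\le k+1$. By (\ref{eq:md}), $M^n=\sum_{m\le n}I^m\alpha^m w^m$ is a martingale. Its increments are orthogonal, so
\[
\E\bigl[(M^n)^2\bigr]=\E\Bigl[\sum_{m\le n}I^m(\alpha^m w^m)^2\Bigr]\le4\Vmax^2\,(k+1).
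\]
A martingale bounded in $L^2$ converges almost surely \citep[Section 12.1]{Williams1991}. On the event $\{\sum_n(\alpha^n)^2\le k\}$, every $I^n$ equals one, so $\sum_n\alpha^n w^n$ converges almost surely on that event. By Assumption \ref{ass:step}, the union of these events over $k$ has probability one.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:disc}]
The proofs of Lemmas \ref{lem:noise} and \ref{lem:main} remain valid without the index $t$, with (\ref{eq:contr}) in place of (\ref{eq:lip}). Fix a sample path as in Section \ref{sec:conv} on which Assumption \ref{ass:bound} holds, and let $\Delta=\limsup_n\|\Vb^n-V^*\|\le\Vmax$. By (\ref{eq:contr}), $\limsup_n\|h^n-V^*\|\le\gamma\Delta$. Apply part (i) of Lemma \ref{lem:main} with $g=V^*+\gamma\Delta$ and part (ii) with $g=V^*-\gamma\Delta$; both functions are monotone. Since $\cS$ is finite, we obtain $\Delta\le\gamma\Delta$, and hence $\Delta=0$.
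\end{proof}

\begin{thebibliography}{99}

\bibitem[Derman and Sacks(1959)]{Derman1959}
C.~Derman and J.~Sacks.
\newblock On Dvoretzky's stochastic approximation theorem.
\newblock \emph{The Annals of Mathematical Statistics}, 30(2):601--606, 1959.

\bibitem[Dvoretzky(1956)]{Dvoretzky1956}
A.~Dvoretzky.
\newblock On stochastic approximation.
\newblock In \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, volume~1, pages 39--55. University of California Press, 1956.

\bibitem[Jiang and Powell(2015a)]{JP}
D.~R. Jiang and W.~B. Powell.
\newblock An approximate dynamic programming algorithm for monotone value functions.
\newblock \emph{Operations Research}, 63(6):1489--1511, 2015a. arXiv:1401.1590.

\bibitem[Jiang and Powell(2015b)]{JPbid}
D.~R. Jiang and W.~B. Powell.
\newblock Optimal hour-ahead bidding in the real-time electricity market with battery storage using approximate dynamic programming.
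\newblock \emph{INFORMS Journal on Computing}, 27(3):525--543, 2015b.

\bibitem[Kunnumkal and Topaloglu(2008)]{KT2008}
S.~Kunnumkal and H.~Topaloglu.
\newblock Exploiting the structural properties of the underlying Markov decision problem in the Q-learning algorithm.
\newblock \emph{INFORMS Journal on Computing}, 20(2):288--301, 2008.

\bibitem[Kunnumkal and Topaloglu(2010)]{KT2010}
S.~Kunnumkal and H.~Topaloglu.
\newblock A stochastic approximation method with max-norm projections and its applications to the Q-learning algorithm.
\newblock \emph{ACM Transactions on Modeling and Computer Simulation}, 20(3):1--26, 2010.

\bibitem[Kurt et~al.(2011)]{Kurt2011}
M.~Kurt, B.~T. Denton, A.~J. Schaefer, N.~D. Shah, and S.~A. Smith.
\newblock The structure of optimal statin initiation policies for patients with type 2 diabetes.
\newblock \emph{IIE Transactions on Healthcare Systems Engineering}, 1(1):49--65, 2011.

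\bibitem[Kushner and Yin(2003)]{Kushner2003}
H.~J. Kushner and G.~G. Yin.
\newblock \emph{Stochastic Approximation and Recursive Algorithms and Applications}.
\newblock Springer, New York, 2nd edition, 2003.

\bibitem[Nascimento and Powell(2009)]{Nascimento2009}
J.~M. Nascimento and W.~B. Powell.
\newblock An optimal approximate dynamic programming algorithm for the lagged asset acquisition problem.
\newblock \emph{Mathematics of Operations Research}, 34(1):210--237, 2009.

\bibitem[Papadaki and Powell(2002)]{Papadaki2002}
K.~P. Papadaki and W.~B. Powell.
\newblock Exploiting structure in adaptive dynamic programming algorithms for a stochastic batch service problem.
\newblock \emph{European Journal of Operational Research}, 142(1):108--127, 2002.

\bibitem[Papadaki and Powell(2003)]{Papadaki2003}
K.~P. Papadaki and W.~B. Powell.
\newblock A discrete on-line monotone estimation algorithm.
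\newblock Working Paper LSEOR 03.73, London School of Economics, 2003.

\bibitem[Rust(1987)]{Rust1987}
J.~Rust.
\newblock Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher.
\newblock \emph{Econometrica}, 55(5):999--1033, 1987.

\bibitem[Topaloglu and Powell(2003)]{Topaloglu2003}
H.~Topaloglu and W.~B. Powell.
\newblock An algorithm for approximating piecewise linear concave functions from sample gradients.
\newblock \emph{Operations Research Letters}, 31(1):66--76, 2003.

\bibitem[Tsitsiklis(1994)]{Tsitsiklis1994}
J.~N. Tsitsiklis.
\newblock Asynchronous stochastic approximation and Q-learning.
\newblock \emph{Machine Learning}, 16(3):185--202, 1994.

\bibitem[Williams(1991)]{Williams1991}
D.~Williams.
\newblock \emph{Probability with Martingales}.
\newblock Cambridge University Press, 1991.

\end{thebibliography}
\end{document}
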